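\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\J{{\bf J}}
\def\W{{\bf W}}
\def\A{{\bf A}}
\def\G{{\bf G}}
\def\bS{{\bf S}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\p{{\bf p}}
\def\w{{\bf w}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\def\be{{\bf e}}
\def\e{\varepsilon}
\def\s{{\sf s}}
\def\N{{\cal N}}
\def\T{{\cal T}}

\begin{document}

\title{Long-time dynamics of an asymmetric neural network: a universal law for the potentials and its crossover at time $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ formal neurons coupled linearly by a matrix with independent centered entries whose variances are of order $1/n$. The matrix may be corrected to have zero row sums. For Gaussian couplings and fixed time, Feng, Shcherbina and Tirozzi found the limiting distribution of the potentials. We assume that the normalized couplings have a bounded moment of order $\alpha>2$, and that the initial data are delocalized and nondegenerate. If $\alpha>8/3$, we prove that the distribution of the potentials is close to an explicit Gaussian mixture, uniformly up to any time $o(\sqrt{n\log n})$. The variance contains an additional factor $\sinh\theta/\theta$, with $\theta$ proportional to $t^2/n$, so the fixed-time formula is valid precisely up to times $o(\sqrt n)$. If $2<\alpha\le 8/3$, the law holds up to time $n^{2-4/\alpha-\e}$, and an $n$-dependent distribution of the couplings shows that this exponent is optimal.
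\end{abstract}

\section{Introduction}

A basic model for the electric potentials $x_1(t),\dots,x_n(t)$ of a large network of neurons is the linear system
\begin{equation}\label{full}
\x'=-\kappa\x+\J'\x
\end{equation}
with a random matrix $\J'$. The question of its stability goes back to May \cite{May}. Rajan and Abbott \cite{RA} proposed to distinguish inhibitory from excitatory neurons by letting the means and variances of the entries depend on the column. They also required each row of the centered part $\J$ of $\J'$ to sum to zero. In this balanced model the damping only rescales the solution, and the means shift all the potentials by a common amount. The spread of the potentials is thus governed by the system $\x'=\J\x$, and is described by the counting function
\begin{equation}\label{N}
\N_n(\lambda,t)=n^{-1}\sharp\{i:\ x_i(t)\le\lambda\}.
\end{equation}

Feng, Shcherbina and Tirozzi \cite[Theorem 1]{FST} proved that $\N_n$ is self-averaging for Gaussian couplings and fixed $t$. Its limit is the initial distribution convolved with a centered normal law, whose variance is
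\begin{equation}\label{bessel}
\tilde\sigma(t)=A_*\sigma_*^{-1}\sum_{k\ge1}\frac{\sigma_*^kt^{2k}}{(k!)^2}
=A_*\sigma_*^{-1}\big(I_0(2\sqrt{\sigma_*}\,t)-1\big).
\end{equation}
Here $I_0$ is the modified Bessel function, and the constants are recalled in (\ref{const}). Stability concerns large times. It is therefore natural to ask how long a network of $n$ neurons follows this law, what replaces it afterwards, and how the answers depend on the distribution of the couplings.

The results on polynomially long times that we know concern norms and traces rather than $\N_n$. Erd\H os, Kr\"uger and Renfrew \cite{EKR} proved the Bessel law of Chalker and Mehlig \cite{CM} for $\|\x(t)\|^2$, averaged over the initial data. They allow primitive variance profiles, which are more general than ours, assume high moments, and reach $t\le n^\delta$ for some $\delta>0$. P.~Feng \cite{Feng} studied covariance spectra on time scales up to $n^{1/2-\e}$ for bounded i.i.d.\ entries, and Y.~Han \cite{YHan} estimated high moments of powers of order $o(\sqrt n)$. For the complex Ginibre matrix, Seleznova \cite{Sel} showed that the expected mean squared singular value of the $k$-th power behaves like $\sinh\theta/\theta$, $\theta=k^2/2n$, when $k$ is of order $\sqrt n$. Seleznova and D\"ornemann \cite{SD} proved that this statistic concentrates up to a threshold of order $\sqrt{n\log n}$. On much shorter time scales, universality of the dynamics is known for wide classes of systems \cite{DG,QHan}.

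In this paper we find $\N_n$ up to the scale $\sqrt n$ and somewhat beyond it. The couplings need only a bounded moment of order $\alpha>8/3$, and their variances may be arbitrary between two positive constants. Theorem \ref{thm:1} says that, for delocalized and nondegenerate initial data, the potentials follow a Gaussian mixture simultaneously at all times up to $o(\sqrt{n\log n})$. The variance is multiplied by the function $\sinh\theta/\theta$ of \cite{Sel}, with $\theta$ now determined by the Perron vectors of the variance profile. Theorem \ref{thm:2} specializes this to the network of Rajan and Abbott: the formula of \cite{FST} holds uniformly on $(0,T_n]$ if and only if $T_n=o(\sqrt n)$. For $2<\alpha\le8/3$, Theorem \ref{thm:1} reaches the time $n^{2-4/\alpha-\e}$. Theorem \ref{thm:3} shows that, under our assumptions, neither this exponent nor the threshold $8/3$ can be improved.

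The proof has three parts. For Gaussian couplings we reduce Wick pairings to diagrams, in the spirit of Feldheim and Sodin \cite{FS} (see also \cite{Feng}). The leading diagrams correspond to Euler tours of directed graphs of the type studied in \cite{ABCS}, and the Harer--Zagier formula \cite{HZ} counts them. We then pass to general couplings by Lindeberg's method, with the interpolation used by Knowles and Yin \cite{KY}. The main point here is a smooth $\ell^\alpha$ norm of the truncated resolvent which bounds its own replacement error, so that the entries need no truncation. Finally, we apply the cavity representation of \cite{FST} to blocks of neurons.

\section{Notations and formulations of the results}

Let $\W$ be a real $n\times n$ matrix with independent entries, whose distributions may depend on $i,j,n$. We assume that, for some fixed $\alpha>2$ and $c_0,C_0>0$,
\begin{equation}\label{W}
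E\{W_{ij}\}=0,\qquad E\{W_{ij}^2\}\ge c_0,\qquad E\{|W_{ij}|^\alpha\}\le C_0.
\end{equation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and put $\bu=(1,\dots,1)$. We study the system
\begin{equation}\label{dyn}
\x'=\J\x,\qquad \J=\A(1-\bu\p^T),\qquad \A=n^{-1/2}\W,
\end{equation}
where $\p$ is a deterministic vector with $\|\p\|\le C_0n^{-1/2}$. For $\p=0$ the couplings are independent, while $(\p,\bu)=1$ gives the balance condition $\J\bu=0$. The initial vector is deterministic. With $\bv=\x(0)-(\p,\x(0))\bu$, it satisfies
\begin{equation}\label{init}
\|\x(0)\|^2\le C_0n,\qquad \max_i|x_i(0)|=o(\sqrt n),\qquad \|\bv\|^2\ge c_0n.
\end{equation}

Let $\bS$ be the matrix with entries $S_{ij}=E\{A_{ij}^2\}$, and let $\rho$ be its spectral radius. Let ${\bf l},{\bf r}$ be its positive left and right eigenvectors, with $({\bf l},{\bf r})=1$. Define
\begin{equation}\label{Phi}
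\gamma=n\sum_{i=1}^n l_i^2r_i^2,\qquad \theta(t)=\frac{\gamma\rho t^2}{2n},\qquad
\Phi(t)=\frac{\sinh\theta(t)}{\theta(t)},
\end{equation}
\begin{equation}\label{sigmai}
\tilde\sigma_i(t)=\Phi(t)\sum_{k\ge1}\frac{t^{2k}}{(k!)^2}(\bS^k\bv^2)_i ,
\end{equation}
where $\bv^2=(v_1^2,\dots,v_n^2)$ and $\Phi(0)=1$. The standard normal distribution function is denoted by $F$.

\begin{theorem}\label{thm:1}
Assume (\ref{W})--(\ref{init}), and suppose that for some fixed $\e>0$
\begin{equation}\label{T}
T_n=o(\sqrt{n\log n}),\qquad T_n\le n^{2-4/\alpha-\e}.
\end{equation}
(For $\alpha>8/3$ and small $\e$, the second condition follows from the first for large $n$.) Then, in probability,
\begin{equation}\label{main}
\sup_{0<t\le T_n}\ \sup_{\lambda\in\mathbb R}\bigg|\N_n(\lambda,t)-\frac1n\sum_{i=1}^n
F\bigg(\frac{\lambda-x_i(0)}{\tilde\sigma_i(t)^{1/2}}\bigg)\bigg|\to0 .
\end{equation}
Moreover, there is $\eta>0$ such that, with probability $1-O(n^{-\eta})$,
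\begin{equation}\label{energy}
\|\x(t)\|^2=(1+O(n^{-\eta}))\sum_{i=1}^n\big(x_i(0)^2+\tilde\sigma_i(t)\big)
\quad\hbox{uniformly in }0<t\le T_n.
\end{equation}
\end{theorem}

Now consider the network with two populations. Fix $0<f<1$ and $\sigma_I,\sigma_E>0$. The first $[fn]$ neurons have type $I$, and the others have type $E$. Let $E\{W_{ij}^2\}=\sigma_j$ equal $\sigma_I$ or $\sigma_E$ according to the type of $j$, and take $p_j=\sigma_j/\sum_k\sigma_k$. The rows of $\W(1-\bu\p^T)$ then have covariances $\delta_{jl}\sigma_j-\sigma_j\sigma_l/\sum_k\sigma_k$. For Gaussian $\W$ this is exactly the conditioned ensemble of \cite{FST}.

Let $x_i(0)=c_i+\xi_i$, where $c_i$ equals $c_I$ or $c_E$ according to the type of $i$. The $\xi_i$ are independent of each other and of $\W$. Their distributions $\nu_I,\nu_E$ are fixed and centered, with finite variances $\sigma_I^{(0)},\sigma_E^{(0)}$. Set
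\begin{equation}\label{const}
\begin{split}
\sigma_*&=f\sigma_I+(1-f)\sigma_E,\\
A_*&=\sigma_*^{-1}\sigma_I\sigma_Ef(1-f)(c_I-c_E)^2+f\sigma_I\sigma_I^{(0)}+(1-f)\sigma_E\sigma_E^{(0)}.
\end{split}
\end{equation}
We assume $A_*>0$, since otherwise the solution is constant. Denote by ${\cal M}_\sigma(\lambda)$ the distribution function of the mixture
$f\,\nu_I*\N(c_I,\sigma)+(1-f)\,\nu_E*\N(c_E,\sigma)$, where $\N(c,\sigma)$ is the normal law with mean $c$ and variance $\sigma$.

\begin{theorem}\label{thm:2}
For the network with two populations, under (\ref{W}) and (\ref{T}),
\[
\sup_{0<t\le T_n}\sup_\lambda\big|\N_n(\lambda,t)-{\cal M}_{\hat\sigma(t)}(\lambda)\big|\to0
\]
in probability. Here, with $\tilde\sigma(t)$ from (\ref{bessel}),
\[
\hat\sigma(t)=\tilde\sigma(t)\,\frac{\sinh\theta_*}{\theta_*},\qquad
\theta_*=\frac{f\sigma_I^2+(1-f)\sigma_E^2}{2\sigma_*}\,\frac{t^2}{n}.
\]
If $\alpha>8/3$ and $T_n$ is any positive sequence, the same convergence with $\tilde\sigma$ in place of $\hat\sigma$ holds if and only if $T_n=o(\sqrt n)$.
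\end{theorem}

\begin{theorem}\label{thm:3}
Let $2<\alpha\le8/3$, $T_n/n^{2-4/\alpha}\to\infty$ and $T_n=o(\sqrt{n\log n})$. There are i.i.d.\ symmetric entries, with a distribution depending on $n$, such that $E\{W_{ij}^2\}=1$, $E\{|W_{ij}|^\alpha\}\le2$, and (\ref{main}) fails for every admissible choice of $\p$ and $\x(0)$.
\end{theorem}

\begin{remark}
Let $\alpha>8/3$, and take the critical damping $\kappa=\sqrt\rho$. By (\ref{energy}), for $1\ll t\le T_n$ the quantity $n^{-1}\|e^{-\kappa t}\x(t)\|^2$ is asymptotically proportional to $t^{-1/2}\Phi(t)$. The decay found in \cite{CM,EKR} therefore stops when $\theta\coth\theta=5/4$, at a level of order $n^{-1/4}$, and is followed by growth.
\end{remark}

\begin{remark}
We do not claim that the first condition in (\ref{T}) is optimal. We also do not study the common shift caused by the means of the couplings, which is the subject of \cite[Theorem 2]{FST}.
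\end{remark}

\section{Proofs}

We begin with some reductions, which stay in force until the end of the proof of Theorem \ref{thm:1}. Rescaling time, we assume $\rho=1$. Replacing $\alpha$ by $\min\{\alpha,3\}$, we assume $\alpha\le3$. Put $\beta=1-2/\alpha\le1/3$. We may enlarge $T_n$ so that $T_n\ge n^\beta$. We treat two ranges of time separately, each with its own integer $K$:
\[
0<t\le n^\beta,\quad K=\lceil20n^\beta\rceil;\qquad\qquad
n^\beta\le t\le T_n,\quad K=\lceil20T_n\rceil .
\]
After decreasing $\e$, in both ranges and for large $n$ we have
\begin{equation}\label{K}
n^\beta\le K\le n^{2\beta-\e},\quad K^2=o(n\log n),\quad t\le K/20,\quad
\frac{K}{(1+t)^{1/4}\sqrt n}\le n^{-\beta/5}.
\end{equation}
In particular, $K\le n^{1/2+o(1)}$ and $e^{CK^2/n}=n^{o(1)}$ for every constant $C$. We fix
\[
\eta=\min\{\e/20,\beta/25\}.
\]
The constants $C,c$ do not depend on $n$, but may depend on the order of a moment under consideration. All estimates are uniform in the deterministic vectors, index sets and times involved.

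The matrix $(S_{ij}r_j/r_i)$ is stochastic, with entries between $c/n$ and $C/n$. Doeblin's theorem gives, for $\ell\ge1$,
\begin{equation}\label{mix}
c/n\le(\bS^\ell)_{ij}\le C/n,\qquad (\bS^\ell)_{ij}=r_il_j(1+O(e^{-c\ell})).
\end{equation}
Let $I$ be a possibly empty set of at most $3\log^2n$ indices. Denote by $\tilde\A,\tilde\bS$ the matrices $\A,\bS$ with the rows and columns in $I$ replaced by zeros. Summing over the position of a visit to $I$, we get for $i,j\notin I$ and $\ell\le K$
\begin{equation}\label{minor}
0\le(\bS^\ell-\tilde\bS^\ell)_{ij}\le C\ell|I|n^{-2}\le n^{-3/2+o(1)}.
\end{equation}

We work in the commutative algebra $\T=\mathbb R[z]/(z^{K+1})$. Multiplication by $g=\sum g_kz^k$ acts on the coefficients as a lower triangular Toeplitz matrix. Let $|g|$ be the operator norm of this matrix. This norm is submultiplicative, and
\[
\Big(\sum g_k^2\Big)^{1/2}\le|g|\le\max_{|z|=1}|g(z)|.
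\]
For $U\in\T^n$, let $\|U\|$ be the operator norm of the $(K+1)\times n$ matrix of its coefficients. For a sequence $\phi$, put $\langle\phi,g\rangle=\sum_{k\le K}\phi_kg_k$, and define $\langle\phi,U\rangle\in\mathbb R^n$ componentwise. Then
\begin{equation}\label{module}
\|gU\|\le|g|\,\|U\|,\qquad \|\langle\phi,U\rangle\|\le\|\phi\|_2\|U\|.
\end{equation}
The truncated resolvent is the following matrix over $\T$:
\[
\G=(1-z\A)^{-1}=\sum_{k=0}^Kz^k\A^k .
\]
We define $\tilde\G$ from $\tilde\A$ in the same way. Finally, put
\[
\s(t)^2=I_0(2t)-1,\qquad a_0(t)=0,\qquad a_k(t)=\frac{t^k}{k!\,\s(t)}\quad(k\ge1),
\]
so that $\|a(t)\|_2=1$. Let $a^-_k(t)=a_{k+1}(t)$ for $0\le k<K$, and $a^-_k(t)=0$ otherwise. Then $\langle a(t),zg\rangle=\langle a^-(t),g\rangle$.

\begin{lemma}\label{lem:1}
Let $0<t\le K/20$ and $\phi\in\{a(t),a^-(t)\}$. Then
\begin{equation}\label{window}
\|\phi\|_1\le C(1+t)^{1/4},\quad \|\phi\|_\infty\le C(1+t)^{-1/4},\quad
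\sum_k\phi_k^2|k-t|\le C(1+t)^{1/2}.
\end{equation}
Moreover, $\|a'(t)\|_2\le C$, $\sum_{k>K}2^ka_k(t)\le2^{-K}$, and
\begin{equation}\label{dual}
|\langle a(t),g\rangle|\le C(1+t)^{-1/4}|g|,\qquad g\in\T.
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lem:1}.}
For $t\le1$ we have $a_k\le1/k!$, because $\s(t)\ge t$. For $t\ge1$, $\s(t)$ is of order $e^tt^{-1/4}$, so $a_k$ is at most $Ct^{1/4}$ times the Poisson probability $e^{-t}t^k/k!$. This gives (\ref{window}). If $a=w/\|w\|_2$, then $\|a'\|_2\le\|w'\|_2/\|w\|_2$. We use $w_k=t^{k-1}/k!$ for $t\le1$ and $w_k=t^k/k!$ for $t\ge1$, where $k\ge1$. The tail bound follows from $a_k\le(e\max\{1,t\}/k)^k\le(e/20)^k$ for $k>K$.

For $t\le1$, (\ref{dual}) is the Schwarz inequality. Let $t\ge1$. By the Carath\'eodory--Fej\'er theorem, there is an analytic function $\hat g$ on the unit disc, bounded by $|g|$, whose first Taylor coefficients are $g_0,\dots,g_K$. Parseval's formula gives
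\[
\Big|\sum_{k\ge1}a_k\hat g_k\Big|\le\frac{|g|}{2\pi\s(t)}\int_0^{2\pi}|e^{te^{i\vartheta}}-1|\,d\vartheta
\le|g|\,\frac{I_0(t)+1}{\s(t)}\le Ct^{-1/4}|g|.
\]
The terms with $k>K$ contribute at most $2^{-K}|g|$. \hfill$\Box$

\medskip

We next describe the Wick expansion. Suppose that $\A$ is Gaussian. Fix $m$, and consider
\begin{equation}\label{moment}
n^{m/2}E\Big\{\prod_{s=1}^m(\bb_s,\tilde\A^{k_s}\bb_s')\Big\},\qquad {\bf k}=(k_1,\dots,k_m)\in\{1,\dots,K\}^m .
\end{equation}
Draw the $s$-th factor as a directed path with $k_s$ edges. Its initial node carries $\bb_s$, and its final node carries $\bb'_s$. Wick's formula is a sum over the pairings of all the edges. Paired edges are glued tail to tail and head to head, and we call the resulting classes of nodes vertices.

Each node is linked to another node through each of its one or two edges. A vertex is therefore of one of two kinds. A \emph{boundary vertex} is a chain of links joining two end nodes of paths; there are $m$ of these. An \emph{inner vertex} is a cycle of $2d$ links, and it has $d$ incoming and $d$ outgoing glued edges.

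Erase every inner vertex with $d=1$, merging its two edges. What remains is a pairing of $m$ shorter paths with no such vertex, which we call a \emph{diagram}. Suppose that it has $q$ glued edges and $V$ inner vertices. The original pairings correspond bijectively to diagrams with positive integer edge lengths $\ell=(\ell_1,\dots,\ell_q)$ such that $B\ell={\bf k}$. Here $B_{se}$ is the number of times the path $s$ uses the edge $e$.

Let $R$ be the rank of $B$. Every column of $B$ sums to $2$, and no row vanishes, so $R\ge m/2$. A vector $\xi\in\ker B^T$ satisfies $\xi_s=-\xi_{s'}$ whenever the paths $s,s'$ share an edge. Hence $R\ge m-1$ if the gluing connects all the paths. Counting degrees, we find
\[
\delta:=q-2V-m/2\ge0 .
\]
Equality holds exactly when all the inner vertices have $d=2$ and all the boundary vertices have degree one.

To evaluate a pairing, assign an index to each vertex of its diagram. An edge $e$ from $i$ to $j$ gives the factor $(\tilde\bS^{\ell_e})_{ij}$. A boundary vertex with index $i$, carrying the vectors $\bb,\bb'$, gives $b_ib_i'$. The value of the pairing is the product of these factors, summed over the indices. Let $\Delta$ be the product of $\sum_i|b_ib'_i|$ over the boundary vertices, and put $L=m\max\{K,\sqrt n\}=n^{1/2+o(1)}$.

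\begin{lemma}\label{lem:2}
The contribution of a diagram to (\ref{moment}) vanishes unless ${\bf k}\in\operatorname{Ran}B$. Its absolute value is at most $\omega L^{m/2-R}\Delta$, where the numbers $\omega$ do not depend on ${\bf k}$ or on the vectors, and
\begin{equation}\label{omega}
\sum_{\rm all\ diagrams}\omega\le n^{o(1)},\qquad \sum_{{\rm diagrams\ with\ }\delta>0}\omega\le n^{-1/4+o(1)}.
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lem:2}.}
By (\ref{mix}), the value of a pairing is at most $C^qn^{V-q}\Delta$ in modulus. Choose $R$ independent columns of $B$. Given ${\bf k}$, the remaining $q-R$ lengths determine $\ell$, and their sum is at most $L$. There are thus at most $L^{q-R}/(q-R)!\le L^{q-R}q^m/q!$ choices of $\ell$. So we can take
\[
\omega=\frac{C^q}{q!}\,n^{V-q+m/2}L^{q-m/2}=\frac{C^q}{q!}\Big(\frac{L^2}n\Big)^V\Big(\frac Ln\Big)^\delta .
\]
We now count the diagrams with given $q$ and $V$. There are at most $4^q$ ways to choose the numbers $q_1,\dots,q_m$ of edges in the shortened paths, since their sum is $2q$. Let $X$ be a $q\times q$ matrix with independent standard normal entries. By Wick's formula,
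\[
\sum_{\rm pairings}q^{\sharp\{\rm inner\ vertices\}}=E\Big\{\prod_s(X^{q_s})_{11}\Big\}\le E\{\|X\|^{2q}\}\le(Cq)^q .
\]
Hence there are at most $C^qq^{q-V}$ such diagrams. Since $q^q\le e^qq!$ and $q^V\ge V!$, the sum of $\omega$ over the diagrams with given $V$ and $\delta$ is at most
\[
C\,\frac{(CL^2/n)^V}{V!}\,(CL/n)^\delta .
\]
Summation over $V\ge0$ and $\delta\in\{0,\frac12,1,\dots\}$ gives (\ref{omega}). \hfill$\Box$

\medskip

For $0<t\le K/20$, $\phi\in\{a(t),a^-(t)\}$, $D\in[0,1]^n$ and a vector $\bb$, define
\begin{equation}\label{Q}
Q=\sum_jD_j\langle\phi,\tilde\G\bb\rangle_j^2,\qquad
\bar Q=\Phi(t)\sum_{k=0}^K\phi_k^2\sum_jD_j(\bS^k\bb^2)_j .
\end{equation}

\begin{lemma}\label{lem:3}
Let $\A$ be Gaussian, and let $\bb,\bb'$ be deterministic vectors of norm at most one which vanish on $I$. Then
\[
|(\bb',(\tilde\G-1)\bb)|\le n^{\eta/2}\sqrt{K/n},\qquad \|\tilde\G\bb\|\le n^{\eta/2},\qquad |Q-\bar Q|\le n^{-1/13},
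\]
except on an event whose probability is smaller than any fixed negative power of $n$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:3}.}
We use repeatedly that the points of a subspace of dimension $R$ are determined by some $R$ of their coordinates.

\emph{The first bound.} For even $m$ and a complex number $z$ with $|z|=1$, Lemma \ref{lem:2} gives
\[
E\Big\{\Big|\sum_{k=1}^Kz^k(\bb',\tilde\A^k\bb)\Big|^m\Big\}\le n^{-m/2}\sum\omega L^{m/2-R}K^R\le n^{o(1)}(K/n)^{m/2}.
\]
By Bernstein's inequality, the maximum of this polynomial on the circle is at most twice its maximum over $CK$ equally spaced points. Markov's inequality with large $m$ completes the argument.

\emph{The second bound.} Put $M=\sum_{k=1}^K(\tilde\A^k\bb)(\tilde\A^k\bb)^T$, so that $\|\tilde\G\bb\|^2\le1+\|M\|$. It is enough to show that, for every fixed $N\ge2$,
\begin{equation}\label{trace}
E\{\operatorname{Tr}M^N\}=\sum_{j_1,\dots,j_N}\ \sum_{k_1,\dots,k_N}
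E\Big\{\prod_{s=1}^N(\be_{j_s},\tilde\A^{k_s}\bb)(\be_{j_{s+1}},\tilde\A^{k_s}\bb)\Big\}\le n^{1/2+o(1)},
\end{equation}
where $j_{N+1}=j_1$ and $\be_j$ are the basis vectors. Here $m=2N$ paths are arranged on a circle. Neighbours alternately form a \emph{length pair} (same $k_s$) and an \emph{index pair} (same $j_s$).

Fix a diagram. Consider the equivalence relation on the paths generated by sharing an edge and by forming a length pair, and let $h$ be the number of its classes. Let $E_0\subset\mathbb R^{2N}$ be the $N$-dimensional subspace on which the two coordinates of each length pair agree. A vector of $\ker B^T\cap E_0^\perp$ changes sign along every generating relation, so this space has dimension at most $h$. Consequently
\[
\dim(\operatorname{Ran}B\cap E_0)=R-N+\dim(\ker B^T\cap E_0^\perp)\le R-N+h,
\]
and at most $L^{R-N+h}$ choices of $k_1,\dots,k_N$ contribute.

Next we sum $\Delta$ over $j_1,\dots,j_N$. Join two end nodes if they lie in the same boundary vertex, and also join the initial nodes of each index pair. This produces chains between final nodes, and cycles of initial nodes. Along each of them all the indices $j_s$ must agree. A chain contributes at most $\|\bb\|^2\le1$, and a cycle contributes $n$. So the sum is at most $n^{h'}$, where $h'\le N$ is the number of cycles.

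Suppose that $h\ge2$. Going round the circle, we meet at least $h$ index pairs whose two paths are inequivalent. Such a pair is not a cycle by itself, because the nodes of one boundary vertex belong to equivalent paths. It follows that $h'\le N-h/2$.

By Lemma \ref{lem:2}, the contribution of the diagram to (\ref{trace}) is at most
\[
n^{-N}\omega L^{N-R}L^{R-N+h}n^{h'}=\omega L^hn^{h'-N}.
\]
This is at most $\omega L$ if $h=1$, and at most $\omega(L^2/n)^{h/2}$ otherwise. Now (\ref{omega}) gives (\ref{trace}).

\emph{The third bound.} Put $Y_j=\sqrt n\sum_{k=1}^K\phi_k(\tilde\A^k\bb)_j$. A joint cumulant of $m$ of these variables is the sum over the diagrams which connect all the paths. By Lemma \ref{lem:2} and (\ref{window}), one diagram contributes at most
\begin{equation}\label{cum}
\omega L^{m/2-R}\|\phi\|_1^R\|\phi\|_\infty^{m-R}
\le C\omega\Big(\frac{\sqrt{1+t}}L\Big)^{R-m/2}\le\omega\, n^{-(R-m/2)/4+o(1)}.
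\end{equation}
For $m=1$ and for $m\ge3$ we have $R-m/2\ge m/6$. For $m=2$, a diagram with $\delta=0$ glues the two initial nodes, so it does not contribute to the covariance of $Y_j$ and $Y_{j'}$ with $j\ne j'$. Thus $\operatorname{Var}Y_j\le n^{o(1)}$, and every cumulant of order $m$ which is not a variance is at most $n^{-m/24+o(1)}$ in modulus.

The expectation of $\prod_{s=1}^{2N}(Y_{j_s}^2-\operatorname{Var}Y_{j_s})$ is a sum of products of cumulants. The sum runs over those partitions of the $4N$ factors in which none of the $2N$ original pairs is a block. Suppose that exactly $h$ indices occur only once in $j_1,\dots,j_{2N}$. Their $2h$ factors then lie in blocks which are not variances, so the expectation is at most $n^{-h/12+o(1)}$ in modulus. There are at most $Cn^{N+h/2}$ such lists of indices, and $h\le 2N$. Hence
\begin{equation}\label{conc}
E\Big\{\Big(n^{-1}\sum_jD_j(Y_j^2-\operatorname{Var}Y_j)\Big)^{2N}\Big\}\le n^{-N/6+o(1)}.
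\end{equation}

It remains to compute $\operatorname{Var}Y_j$ for $j\notin I$. By (\ref{omega}) and (\ref{cum}), up to an error $n^{-1/4+o(1)}$ we need only the diagrams with $R=1$ and $\delta=0$. In such a diagram all the columns of $B$ equal $(1,1)^T$. Both paths use each of the $q=2V+1$ edges once, and they share their first edge and their last edge.

Let $V\ge1$, and number the interior nodes of the first path $1,\dots,2V$. Each inner vertex contains two of them, which defines an involution $\iota$ without fixed points. If the second path arrives along the edge entering the node $i$, it must leave along the edge leaving $\iota(i)$. It therefore uses all the edges exactly when $i\mapsto\iota(i)+1$ is a single cycle modulo $2V$. Such involutions are the gluings of a $2V$-gon into an orientable surface with one vertex. By the Harer--Zagier formula \cite{HZ}, their number is
\[
H_V=\frac{(2V)!}{2^V(V+1)!}\quad(V\hbox{ even}),\qquad H_V=0\quad(V\hbox{ odd}).
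\]

Fix such a diagram and the common length $k\le K$ of the two paths. The vector $\ell$ runs over all $\binom{k-1}{2V}$ compositions of $k$ into $q$ parts. If all the parts are at least $\log^2n$, then by (\ref{mix}) and (\ref{minor}) the value of the pairing is
\[
r_j({\bf l},\bb^2)(\gamma/n)^V+O\big(C^qn^{-V-3/2+o(1)}\big).
\]
For an arbitrary composition, both the value and this main term are at most $C^qn^{-V-1}$. The number of compositions having a smaller part, and the difference $|\binom{k-1}{2V}-k^{2V}/(2V)!|$, are both at most $q(\log^2n)K^{2V-1}/(2V-1)!$. Since $H_V\le(2V)!/V!$, all the errors sum to at most
\[
\Big(n^{-3/2+o(1)}+\frac{CK\log^2n}{n^2}\Big)e^{CK^2/n}\le n^{-3/2+o(1)}.
\]
The main terms sum to
\[
r_j({\bf l},\bb^2)\sum_{V=2,4,\dots}\frac{(\gamma k^2/2n)^V}{(V+1)!}=r_j({\bf l},\bb^2)(\Phi(k)-1).
\]
By (\ref{mix}), replacing $r_j({\bf l},\bb^2)$ here by $(\bS^k\bb^2)_j$ costs at most $Cn^{-1}e^{-ck}(\Phi(k)-1)\le n^{-2+o(1)}$. The single diagram with $V=0$ has the value $(\tilde\bS^k\bb^2)_j$. Using (\ref{minor}) once more, we obtain
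\begin{equation}\label{var}
\operatorname{Var}Y_j=n\sum_{k=1}^K\phi_k^2\,\Phi(k)(\bS^k\bb^2)_j+O(n^{-1/4+o(1)}).
\end{equation}

Now $Q=\sum_jD_j(\phi_0b_j+n^{-1/2}Y_j)^2$. The cross term is $O(n^{-1/5})$, by the first bound of the lemma with $b'_j=D_jb_j$. The indices in $I$ contribute nothing to $Q$, and at most $n^{-1+o(1)}$ to $\bar Q$. Finally, $|\Phi'|\le n^{-1/2+o(1)}$ on $[0,K]$, so (\ref{window}) gives $\sum_{k\le K}\phi_k^2|\Phi(k)-\Phi(t)|\le n^{-1/4+o(1)}$. The third bound follows from (\ref{var}) and from (\ref{conc}) with large $N$. \hfill$\Box$

\medskip

We now remove the Gaussian assumption.

\begin{lemma}\label{lem:4}
Assume (\ref{W}), and let $\bb,\bb'$ be as in Lemma \ref{lem:3}. Let $\cal Q$ be a deterministic family of at most $n^4$ triples $(t,\phi,D)$ as in (\ref{Q}). For large $n$, with probability at least $1-n^{-\eta}$,
\begin{gather}
|(\bb',(\tilde\G-1)\bb)|\le2n^\eta\sqrt{K/n},\label{la}\\
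\|\tilde\G\bb\|\le2n^\eta,\qquad \max_{k\le K}\|\tilde\A^k\|\le n^2,\label{lb}\\
\max_{\cal Q}|Q-\bar Q|\le2n^{-\eta}.\label{lc}
\end{gather}
\end{lemma}

{\bf Proof of Lemma \ref{lem:4}.}
In this proof all indices lie outside $I$, and we omit the tildes. Put $\Lambda=n^\eta$ and $\psi=\Lambda\sqrt{K/n}$. By (\ref{K}),
\begin{equation}\label{psi}
n\psi^\alpha\ge\Lambda^\alpha,\qquad n^{2/\alpha}\psi\le\Lambda n^{1/2-\e/2}.
\end{equation}
Fix an even integer $P\ge4/\eta$. Write $|g|_P$ and $\|U\|_P$ for the Schatten $P$-norms of the matrices which define $|g|$ and $\|U\|$. They exceed the operator norms by a factor of at most $(K+1)^{1/P}\le\Lambda^{1/4}$. They also satisfy $|gg'|_P\le|g||g'|_P$ and $\|gU\|_P\le|g|\|U\|_P$.

Let $\cal B$ be the list consisting of the basis vectors, $n$ copies of $\bb$, and $n$ copies of $\bb'$. To a matrix $\A$ we associate the array
\[
\Gamma(\A)=\Big(\big((\bc,(\G-1)\bc')\big)_{\bc,\bc'\in\cal B},\ (\G\bc)_{\bc\in\cal B}\Big).
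\]
We regard it as an element of the linear space of all arrays of this shape whose repeated components agree, with the norm
\[
\|\Gamma\|_*^\alpha=\frac1{n^2\psi^\alpha}\sum_{\bc,\bc'}|\Gamma_{\bc,\bc'}|_P^\alpha
+\frac1{n\Lambda^\alpha}\sum_{\bc}\|\Gamma_{\bc}\|_P^\alpha .
\]
Because of the repetitions, $|\Gamma_{\bb',\bb}|\le\psi\|\Gamma\|_*$ and $\|\Gamma_\bb\|\le\Lambda\|\Gamma\|_*$. By (\ref{module}), each $Q$ is therefore a quadratic form in $\Gamma$ of norm at most $\Lambda^2$.

Take a smooth function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and set
\[
\Xi(\Gamma)=\chi(\|\Gamma\|_*^\alpha)\ \chi\Big(\sum_{\cal Q}\Lambda^P(Q-\bar Q)^P\Big).
\]
We write $\Xi(\A)$ for $\Xi(\Gamma(\A))$. If $\Xi(\A)>0$, then (\ref{la})--(\ref{lc}) hold. For the powers of $\A$, note that their entries are then at most $2n^{2/\alpha}\psi\le n$. For Gaussian $\A$, Lemma \ref{lem:3} and a union bound give $E\{\Xi(\A)\}\ge1-n^{-1}$. We have to transfer a bound of this kind to general $\A$.

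\emph{Smoothness of $\Xi$.} The $P$-th power of the Schatten norm of a matrix $X$ is the polynomial $\operatorname{Tr}(XX^T)^{P/2}$. By H\"older's inequality, its $k$-th derivative has norm at most $P^k\|X\|_P^{P-k}$. So for $X\ne0$ and $k\le3$, the $k$-th derivative of $\|X\|_P^\alpha$ has norm at most $C\|X\|_P^{\alpha-k}$. The second derivative is thus H\"older continuous with exponent $\alpha-2$. Indeed, we use the bound with $k=3$ when $\|X-X'\|_P\le\|X\|_P/2$, and the bound with $k=2$ otherwise. By H\"older's inequality for sums, the bounds on the first two derivatives and this continuity pass to $\|\Gamma\|_*^\alpha$, with constants independent of the dimensions.

The map $\Gamma\mapsto(\Lambda(Q-\bar Q))_{\cal Q}\in\ell^P$ is quadratic. On the ball $\|\Gamma\|_*\le4$ its derivatives are at most $C\Lambda^3|{\cal Q}|^{1/P}\le C\Lambda^4$. The function $\chi(\|\cdot\|_P^P)$ on $\ell^P$ has three bounded derivatives, and $\Xi$ vanishes for $\|\Gamma\|_*\ge2$. The chain rule now gives, for all $\Gamma,\Gamma'$,
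\begin{equation}\label{smooth}
\|\Xi'(\Gamma)\|+\|\Xi''(\Gamma)\|\le C\Lambda^{12},\qquad
\|\Xi''(\Gamma)-\Xi''(\Gamma')\|\le C\Lambda^{12}\|\Gamma-\Gamma'\|_*^{\alpha-2}.
\end{equation}

\emph{Changing one entry.} Let $E_{ij}=\be_i\be_j^T$ and $w\in\mathbb R$. The truncated resolvent of $\A+wE_{ij}$ is
\begin{equation}\label{rankone}
\G+\tau(w)(\G\be_i)(\be_j^T\G),\qquad \tau(w)=wz(1-wzG_{ji})^{-1}.
\end{equation}
Hence $\Gamma(\A+wE_{ij})=\Gamma(\A)+{\cal L}\tau(w)$, where $\cal L$ is linear and $\|{\cal L}\tau\|_*\le\Theta_{ij}|\tau|$. Here $\Theta_{ij}=\Theta_{ij}(\A)$ is defined by
\[
\Theta_{ij}^\alpha=|G_{ji}|^\alpha+\bigg(\frac{\sum_{\bc}|(\bc,\G\be_i)|_P^\alpha}{n^2\psi^\alpha}
+\frac{\|\G\be_i\|_P^\alpha}{n\Lambda^\alpha}\bigg)\sum_{\bc'}|(\be_j,\G\bc')|_P^\alpha .
\]
Write $\G=1+(\G-1)$ in the scalar products. The identity contributes
$\sum_{i,\bc}|c_i|^\alpha|1|_P^\alpha\le3n\Lambda^\alpha\le3n^2\psi^\alpha$, by (\ref{psi}). The other terms are components of $\Gamma$. The sums over $i$ and $j$ in the product separate, and we obtain the key inequality
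\begin{equation}\label{key}
\sum_{i,j}\Theta_{ij}(\A)^\alpha\le Cn^2\psi^\alpha\qquad\hbox{whenever }\|\Gamma(\A)\|_*\le4 .
\end{equation}

Suppose that $\|\Gamma(\A)\|_*\le4$ and $|w|\le n^{-1/2}\log n$. Then $|w|\Theta_{ij}=o(1)$ by (\ref{psi}) and (\ref{key}). The change (\ref{rankone}) multiplies both $\G\be_i$ and $\be_j^T\G$ by $(1-wzG_{ji})^{-1}$. For such $\A$ and $w$ we thus have
\begin{equation}\label{stable}
\|\Gamma(\A+wE_{ij})-\Gamma(\A)\|_*\le1,\qquad \Theta_{ij}(\A)\le2\Theta_{ij}(\A+wE_{ij}).
\end{equation}

Next we claim that for every $\A$ there is a polynomial $\pi(w)$ of degree at most two such that
\begin{equation}\label{taylor}
|\Xi(\A+wE_{ij})-\pi(w)|\le C\Lambda^{12}(|w|\Theta_{ij})^\alpha\qquad\hbox{for all }w\in\mathbb R .
\end{equation}
Put $\Gamma_1={\cal L}z$ and $\Gamma_2={\cal L}(z^2G_{ji})$, so that $\|\Gamma_k\|_*\le\Theta_{ij}^k$. With $\Xi$ and its derivatives evaluated at $\Gamma(\A)$, take
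\[
\pi(w)=\Xi+w\,\Xi'[\Gamma_1]+w^2\big(\Xi'[\Gamma_2]+\tfrac12\Xi''[\Gamma_1,\Gamma_1]\big).
\]
If $|w|\Theta_{ij}\le1/2$, then $\|{\cal L}\tau(w)-w\Gamma_1-w^2\Gamma_2\|_*\le2(|w|\Theta_{ij})^3$, and (\ref{taylor}) follows from (\ref{smooth}) and $\alpha\le3$. Otherwise both $\Xi$ and $|\pi(w)|$ are at most $C\Lambda^{12}(|w|\Theta_{ij})^2$, and (\ref{taylor}) follows from $\alpha>2$.

\emph{Interpolation.} Let $\A^{\rm G}$ be a centered Gaussian matrix with the same variances, independent of $\A$. For $0\le\mu\le1$, form $\A(\mu)$ by taking each entry independently from $\A$ with probability $\mu$, and from $\A^{\rm G}$ otherwise. Let $\A^{ij}$ be $\A(\mu)$ with the entry $(i,j)$ replaced by zero. Then
\[
\frac d{d\mu}E\{\Xi(\A(\mu))\}=\sum_{i,j}E\big\{\Xi(\A^{ij}+A_{ij}E_{ij})-\Xi(\A^{ij}+A^{\rm G}_{ij}E_{ij})\big\}.
\]
Let $\Omega_{ij}$ be the event $\|\Gamma(\A^{ij})\|_*\le3$. Outside $\Omega_{ij}$ the first term is nonnegative. The second term vanishes there unless $|A_{ij}^{\rm G}|>n^{-1/2}\log n$, by (\ref{stable}) applied to $\A^{ij}+A^{\rm G}_{ij}E_{ij}$. This exception has probability at most $e^{-c\log^2n}$. On $\Omega_{ij}$ we condition on $\A^{ij}$ and use (\ref{taylor}). The expectations of $\pi$ cancel, so
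\[
\frac d{d\mu}E\{\Xi(\A(\mu))\}\ge-n^{-1}-C\Lambda^{12}n^{-\alpha/2}\sum_{i,j}E\{1_{\Omega_{ij}}\Theta_{ij}(\A^{ij})^\alpha\}.
\]
The entry $A_{ij}(\mu)$ is independent of $\A^{ij}$, and its modulus is at most $n^{-1/2}\log n$ with probability at least $1/2$. Therefore (\ref{stable}) gives
\[
E\{1_{\Omega_{ij}}\Theta_{ij}(\A^{ij})^\alpha\}\le2^{\alpha+1}E\{1_{\|\Gamma(\A(\mu))\|_*\le4}\,\Theta_{ij}(\A(\mu))^\alpha\}.
\]
All the terms now refer to the same matrix, and we can apply (\ref{key}). By (\ref{psi}), $n^{2-\alpha/2}\psi^\alpha\le\Lambda^3n^{-\e}$. Integrating over $\mu$, we conclude that
\[
E\{\Xi(\A)\}\ge1-2n^{-1}-C\Lambda^{15}n^{-\e}\ge1-n^{-\eta}.
\]
Since $\Xi\le1$, this proves the lemma. \hfill$\Box$

\medskip

{\bf Proof of Theorem \ref{thm:1}.}
Fix one of the two ranges of time. Choose in it a grid of at most $n^2$ points such that every $t$ has a grid point $t'$ with $|t-t'|\le1/n$. Put
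\[
\y(t)=\langle a(t),\G\bv\rangle,\qquad
\varsigma_i(t)^2=\frac{\tilde\sigma_i(t)}{\s(t)^2}=\Phi(t)\sum_{k\ge1}a_k(t)^2(\bS^k\bv^2)_i .
\]
By (\ref{init}), $\|\bv\|^2$ and $\|\x(0)\|^2$ are of order $n$, and $\max_i|v_i|=o(\sqrt n)$. Then (\ref{mix}) and Lemma \ref{lem:1} give
\begin{equation}\label{vs}
c\Phi(t)\le\varsigma_i(t)^2\le C\Phi(t),\qquad \varsigma_i(t)/\varsigma_i(t')=1+O(1/n).
\end{equation}
Recall also that $\Phi\ge1$. By homogeneity, Lemma \ref{lem:4} applies to vectors of any norm.

\emph{Step 1: the balance correction.} Apply Lemma \ref{lem:4} with $I=\emptyset$ to the pairs formed from $\bu,\bv,\p,\x(0)$. The estimates of this step then hold with probability $1-O(n^{-\eta})$.

Let $U=(1-z\J)^{-1}\x(0)-\x(0)$. From $U=z\A(\bv+U-(\p,U)\bu)$ we find
\[
U=(\G-1)(\bv-(\p,U)\bu),\qquad (\p,U)=\frac{(\p,(\G-1)\bv)}{1+(\p,(\G-1)\bu)} .
\]
By (\ref{la}), $|(\p,(\G-1)\bu)|=o(1)$ and $|(\p,U)|\le Cn^\eta\sqrt{K/n}$. Hence (\ref{module}) and (\ref{lb}) give
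\[
\|U-(\G-1)\bv\|\le Cn^{2\eta}\sqrt K .
\]
Similarly,
\[
(1-z\J)^{-1}=\G-\frac{(\G-1)\bu\,\p^T\G}{1+(\p,(\G-1)\bu)},
\]
so (\ref{lb}) implies $\|\J^k\|\le n^C$ for $k\le K$. By submultiplicativity, $\|\J^k\|\le n^{C(1+k/K)}\le n^C2^k$ for all $k$.

We have $(\x(t)-\x(0))/\s(t)=\sum_{k\ge1}a_k(t)\J^k\x(0)$. The terms with $k\le K$ add up to $\langle a(t),U\rangle$, and by Lemma \ref{lem:1} the remainder has norm at most $n^C2^{-K}$. Also, $\|\y(t)-\y(t')\|\le Cn^{-1}\|\G\bv\|$. Altogether, for all $t$ in the range,
\begin{equation}\label{step1}
\bigg\|\frac{\x(t)-\x(0)}{\s(t)}-\y(t')\bigg\|\le n^{1/3}.
\end{equation}
By (\ref{lc}) with $\phi=a(t')$ and $D_j\equiv1$, we have $\|\y(t')\|^2=\sum_i\varsigma_i(t')^2+O(n^{1-\eta})$. By (\ref{la}), $(\x(0),\y(t'))=O(n^{1-\eta})$. Expanding $\|\x(t)\|^2$, and using (\ref{vs}), (\ref{step1}) and $2\s\le1+\s^2$, we obtain (\ref{energy}).

\emph{Step 2: removing a block of neurons.} Divide $\{1,\dots,n\}$ into blocks of sizes between $\log^2n$ and $3\log^2n$. Call a block $I$ regular if $\sum_{i\in I}v_i^2\le\log^3n$. The other blocks contain only $O(n/\log n)$ indices in all.

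Fix a regular block $I$. For $i,j\in I$, let $\w_i$ be the $i$-th row and $\w_j'$ the $j$-th column of $\A$, with the coordinates in $I$ replaced by zeros. These vectors are independent of $\tilde\A$. Define $\tilde\bv$ from $\bv$ in the same way. The vector $X=\G\bv$ solves $X=\bv+z\A X$. Eliminating the coordinates outside $I$, we get for $i\in I$
\[
X_i=v_i+\zeta_i+\sum_{j\in I}g_{ij}X_j,\qquad
\zeta_i=z(\w_i,\tilde\G\tilde\bv),\qquad g_{ij}=zA_{ij}+z^2(\w_i,\tilde\G\w_j').
\]

The second moments of $\|\w_i\|$, $\|\w_j'\|$ and $(\w_i,\tilde\bv)$ are at most $C$. Those of $A_{ij}$ and $(\w_i,\w_j')$ are at most $C/n$. We use Markov's inequality for these variables, and we apply (\ref{la}) conditionally on $\w_i,\w_j'$. There are only $O(\log^4n)$ pairs $(i,j)$. So with probability $1-o(1)$,
\[
\max_{i\in I}|\zeta_i|\le n^{2\eta}\sqrt K,\qquad \max_{i,j\in I}|g_{ij}|\le n^{2\eta}\sqrt{K/n}.
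\]
On this event $|I|\max|g_{ij}|\le1/2$, so that $\max_{i\in I}|X_i|\le Cn^{2\eta}\sqrt K$. Hence $|X_i-v_i-\zeta_i|\le C|I|n^{4\eta}K/\sqrt n$. Put
\[
{\bf d}(t)=\langle a^-(t),\tilde\G\tilde\bv\rangle,\qquad
Z_i(t)=\langle a(t),\zeta_i\rangle=\sum_{j\notin I}A_{ij}d_j(t).
\]
Since $a_0=0$, it follows from (\ref{dual}) and (\ref{K}) that on the same event
\begin{equation}\label{step2}
\sup_t\max_{i\in I}|y_i(t)-Z_i(t)|\le Cn^{4\eta-\beta/5}\log^2n=o(1).
\end{equation}

\emph{Step 3: the central limit theorem.} Apply (\ref{lc}) with $\bb=\tilde\bv/\|\tilde\bv\|$ and $\phi=a^-(t)$, where $t$ runs over the grid. For $D$ take the basis vectors, and the vectors $(cnS_{ij})_j$ with $i\in I$. By regularity of $I$, we have $(\bS^k\tilde\bv^2)_i=(1+o(1))(\bS^k\bv^2)_i$ for $k\ge1$. So with probability $1-o(1)$, for all grid points $t$ and all $i\in I$,
\[
\sum_jS_{ij}d_j(t)^2=(1+o(1))\varsigma_i(t)^2,
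\]
\[
\max_jd_j(t)^2\le\Phi(t)\big(\max_jv_j^2+C\big)+Cn^{1-\eta}=o(n\Phi(t)).
\]
This event depends only on $\tilde\A$. Condition on a matrix $\tilde\A$ for which it holds. For each $t$ the variables $Z_i(t)$, $i\in I$, are then independent. Each of them is a sum of independent centered terms, with Lyapunov ratio of order $\alpha$ at most
\[
C\big(\max_jd_j(t)^2/(n\Phi(t))\big)^{(\alpha-2)/2}=o(1).
\]
By the Berry--Esseen inequality, the conditional distribution function of $Z_i(t)/\varsigma_i(t)$ is uniformly within $o(1)$ of $F$.

\emph{Step 4: self-averaging.} For a grid point $t$ and $(\mu,\nu)\in\mathbb R^2$, put $\lambda_i=(\mu-\nu x_i(0))/\varsigma_i(t)$. Fix a real number $h$, and define
\[
\Delta_I(h)=\max_t\sup_{\mu,\nu}\bigg|\frac1{|I|}\sum_{i\in I}
\Big(1_{\{Z_i(t)/\varsigma_i(t)\le\lambda_i+h\}}-F(\lambda_i+h)\Big)\bigg| .
\]
Fix also an integer $N$. Round each $\lambda_i+h$ down and up to the quantiles $F^{-1}(k/N)$, $0\le k\le N$. For given $t$, the rounded vectors are constant on the faces of an arrangement of at most $N|I|$ lines in the $(\mu,\nu)$-plane. So there are at most $C(N|I|)^2$ of them.

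For each rounded vector, Hoeffding's inequality shows that the average of the indicators is within $1/N$ of its conditional mean, except with probability $2e^{-2|I|/N^2}$. As $|I|\ge\log^2n$, we can take a union bound over these vectors and over the grid. By monotonicity and Step 3, $\Delta_I(h)\le2/N+o(1)$ with probability $1-o(1)$. Since $N$ is arbitrary and $\Delta_I(h)\le1$, we have $E\{\Delta_I(h)\}\to0$ uniformly over the regular blocks.

By Markov's inequality, $n^{-1}\sum_I|I|\Delta_I(h)\to0$ in probability, where the sum is over the regular blocks. For the same reason, the fraction of indices in blocks where (\ref{step2}) fails tends to zero in probability.

Now take any $t$ in the range and any $\lambda$. Form $\lambda_i$ at the grid point $t'$, with $\mu=\lambda/\s(t)$ and $\nu=1/\s(t)$. Then
\[
x_i(t)\le\lambda\quad\Longleftrightarrow\quad\frac{x_i(t)-x_i(0)}{\s(t)\varsigma_i(t')}\le\lambda_i .
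\]
Fix $h>0$. By (\ref{step1}) and (\ref{step2}), with probability $1-o(1)$ the last quotient is within $h$ of $Z_i(t')/\varsigma_i(t')$ for all but $o(n)$ indices, uniformly in $t$. Using $\Delta_I(\pm h)$ and $|F'|\le1$, we obtain
\[
\sup_{t,\lambda}\Big|\N_n(\lambda,t)-n^{-1}\sum_iF(\lambda_i)\Big|\le2h
\]
with probability $1-o(1)$. By (\ref{vs}) and the boundedness of $xF'(x)$, replacing $\varsigma_i(t')$ by $\varsigma_i(t)$ changes $F(\lambda_i)$ by $O(1/n)$. Since $h$ is arbitrary, (\ref{main}) follows. \hfill$\Box$

\medskip

{\bf Proof of Theorem \ref{thm:2}.}
Here $S_{ij}=\sigma_j/n$, so we may take ${\bf r}=\bu$ and ${\bf l}=\p$. Then
\[
\rho=\sigma_*+O(1/n),\qquad \gamma\rho=\frac{f\sigma_I^2+(1-f)\sigma_E^2}{\sigma_*}+O(1/n),
\]
and $(\bS^k\bv^2)_i=\rho^{k-1}n^{-1}\sum_j\sigma_jv_j^2$. By the law of large numbers, $n^{-1}\sum_j\sigma_jv_j^2\to A_*$ in probability. Since the variances are finite, also $n^{-1/2}\max_i|\xi_i|\to0$ in probability. Thus (\ref{init}) holds with probability $1-o(1)$, and we can apply Theorem \ref{thm:1} conditionally on $\x(0)$.

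As $T_n=o(n)$, we have $\tilde\sigma_i(t)/\hat\sigma(t)\to1$ in probability, uniformly in $t\le T_n$. So we may replace $\tilde\sigma_i(t)$ by $\hat\sigma(t)$ in (\ref{main}). The average there becomes the distribution function of the empirical law of $\x(0)$ convolved with $\N(0,\hat\sigma(t))$. Convolution does not increase the uniform distance between distribution functions. The Glivenko--Cantelli theorem now gives the first assertion.

Let $\alpha>8/3$. If $T_n=o(\sqrt n)$, then $\hat\sigma/\tilde\sigma\to1$ uniformly on $(0,T_n]$, and the convergence holds with $\tilde\sigma$. Otherwise $T_n\ge c\sqrt n$ along a subsequence. At $t=c\sqrt n$ the ratio $\hat\sigma/\tilde\sigma$ is a constant $\Phi_0>1$, and $\tilde\sigma(t)\to\infty$. For $\lambda=\tilde\sigma(t)^{1/2}$, the first assertion gives $\N_n(\lambda,t)\to F(\Phi_0^{-1/2})$ in probability, whereas ${\cal M}_{\tilde\sigma(t)}(\lambda)\to F(1)$. \hfill$\Box$

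\medskip

{\bf Proof of Theorem \ref{thm:3}.}
Put $q_n=T_n^{-\alpha/(\alpha-2)}$, so that $q_n=o(n^{-2})$ and $q_n^{1-2/\alpha}=1/T_n$. Let
\[
\rho_n=\frac{1-1/T_n}{1-q_n}=1-\frac{1+o(1)}{T_n}.
\]
Take $W_{ij}$ symmetric, with $|W_{ij}|=q_n^{-1/\alpha}$ with probability $q_n$, and $|W_{ij}|=\sqrt{\rho_n}$ otherwise. Then $E\{W_{ij}^2\}=1$ and $E\{|W_{ij}|^\alpha\}\le2$ for large $n$. At time $T_n$, the variance (\ref{sigmai}) equals, for every $i$,
\[
\Sigma_n=n^{-1}\|\bv\|^2\,\Phi(T_n)\,(I_0(2T_n)-1).
\]

With probability $1-o(1)$, no entry takes the large value. Conditionally on this event, $\W$ is $\sqrt{\rho_n}$ times a matrix of independent signs. Theorem \ref{thm:1} applies to that matrix up to time $T_n$, with $\alpha=3$. It gives the variance
\[
\Sigma_n'=n^{-1}\|\bv\|^2\,\Phi(\sqrt{\rho_n}\,T_n)\,(I_0(2\sqrt{\rho_n}\,T_n)-1).
\]
Since $I_0(x)\sim e^x/\sqrt{2\pi x}$ and $T_n/n\to0$, we have $\Sigma_n'/\Sigma_n\to e^{-1}$. Moreover, $\Sigma_n\to\infty$ while $n^{-1}\|\x(0)\|^2$ is bounded. Hence at $\lambda=\Sigma_n^{1/2}$ we get $\N_n(\lambda,T_n)\to F(\sqrt e)$ in probability, whereas the average in (\ref{main}) tends to $F(1)$. \hfill$\Box$

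\end{document}
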